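# The Smallest Supergroup That Improves the L.P. Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Bell showed that the Lagrangian bound obtained from Gomory's group problem can be strengthened by passing to a larger finite group. This paper asks how large the group must be before the bound exceeds the L.P. value at all, or proves an infeasible program infeasible. Let the program have $m$ equations and basis determinants at most $D$. For each $m\ge3$ an example is given in which every finite abelian group of order below a constant times $D^{m/2}$ leaves the whole gap open. Conversely, whenever there is a gap, order $D^{m/2+O(m/\log m)}$ suffices for an improvement, up to a factor depending only on the number of variables. The worst-case exponent is therefore asymptotic to $m/2$.

---

Fisher and Shapiro [8] combined Lagrange multipliers with Gomory's group problem [9] to bound the value of an integer program. Bell [1] enlarged the group by attaching a modulus to each basic variable, and proved that large enough moduli close the gap of a bounded program. He also gave sufficient conditions for improving the bound, and suggested that a small supergroup would often meet them. Bell and Shapiro [3] developed a general convergent theory, and Bell [2] showed that one further constraint, usually of order 2 or 3, eliminates all the current candidate solutions. More recent results [6, 7, 11] supply a modulus that serves all right-hand sides at once. Such a modulus must be exponentially large (see [11]), but this says nothing about a group chosen for a single program.

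Here the order needed for a first improvement on a single program is bounded from both sides, with all finite abelian groups allowed. The first section shows that Bell's own groups achieve $O(D^m)$ for a fixed number of variables. The second gives the lower bound $D^{m/2}$. The third and fourth show that its exponent is asymptotically correct.

## 1. The Supergroup Bound

Consider
$$z^*=\min\{cw:\ Aw=b,\ w\ge0\text{ integer}\},\tag{1}$$
where $A$ is an integer $m\times n$ matrix of rank $m$ and $b$ is integral. Every $m\times m$ minor of $A$ has absolute value at most the integer $D$. The L.P. value $z_0$ is assumed finite, and $z^*=+\infty$ if (1) is infeasible. The letter $C$ denotes positive constants depending only on $n$, not necessarily the same each time.

For a homomorphism $\phi$ from $\mathbb Z^m$ to a finite abelian group $G$, put
$$X(\phi)=\{w\in\mathbb Z^n_+:\phi(Aw)=\phi(b)\},$$
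$$L(\phi)=\min\{cw:\ w\in\operatorname{conv}X(\phi),\ Aw=b\}.\tag{2}$$
This convex hull is a polyhedron, and (2) is the primal form of the Lagrangian dual. Bell's bound for a basis $B$ and moduli $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_m)$ is the case $G=\mathbb Z^m/B\Delta\mathbb Z^m$. Gomory's group has $\Delta=I$.

Always $z_0\le L(\phi)\le z^*$. The group *improves* the bound if $L(\phi)>z_0$. When $c=0$, this means that it proves infeasibility.

It is convenient to work with the solution lattice. A lattice $\Lambda\subseteq\mathbb Z^n$ of rank $d$ is a *$D$-lattice* if the $d\times d$ minors of an $n\times d$ generating matrix are at most $D$ in absolute value. Its *corank* is $n-d$, and its real span is written $W$. The integer kernel of $A$ is a $D$-lattice, since its minors are, up to sign, the complementary minors of $A$ divided by their greatest common divisor.

A set $B$ of coordinates is a *basis* if $\mathbb R^n=W\oplus\mathbb R^B$. Then $\Lambda+\mathbb Z^B$ has index at most $D$. By Cramer's rule, each coordinate in $B$ is, on $W$, a combination of those outside $B$ with coefficients at most $D$ in absolute value.

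Call $B$ *adapted* to a set $J$ if each coordinate in $J$ is, on $W$, a combination of those in $J\setminus B$ with coefficients at most 1 in absolute value. Such a basis always exists. Among the maximal subsets of $J$ that are independent on $W$, take one of largest determinant, extend it to $d$ independent coordinates, and let $B$ be the complement.

A coset $S=x^0+\Lambda\subseteq\mathbb Z^n$ of a $D$-lattice is *reduced* if

- $S$ has no nonnegative point, but $x^0+W$ has one, and
- there is $u\perp W$ with $u\ge(1,\dots,1)$ and $ux^0\le U$, where $U=n^2D$.

A lattice $\hat\Lambda\supseteq\Lambda$ of finite index in $\mathbb Z^n$ *separates* $S$ if $x^0+\hat\Lambda$ has no point $w\ge0$ with $uw\le ux^0$. Any such point would lie in $[0,U]^n$.

The first lemma drops nonnegativity constraints as in Wolsey [12], using the rounding argument of Cook, Gerards, Schrijver and Tardos [5].

**Lemma 1.** *Let $z^*>z_0$. Either Gomory's group for an optimal basis improves the bound, or there is a reduced coset, of corank at most $m$ and in at most $n$ coordinates, such that every separating lattice of index $k$ gives an improving group of order at most $Dk$.*

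*Proof.* Take the reduced costs of an optimal basis. A point of (2) with value $z_0$ is a convex combination of points that use only columns of zero reduced cost. Discard the other columns. The remaining system, again written $Aw=b$, $w\ge0$, has a real solution and no integer solution, and it suffices to prove it infeasible. If $Aw=b$ has no integer solution of any sign, Gomory's group does so. Otherwise let $x^0+\Lambda$ be the set of its integer solutions.

Suppose a nonnegative $y\in x^0+W$ has $y_j\ge nD$. Then the coset still has no nonnegative point after coordinate $j$ is deleted. To see this, let $x\in x^0+\Lambda$ be nonnegative outside $j$. Write $y-x=\sum\lambda_ig^i$ as a nonnegative combination of at most $n$ circuits agreeing in sign with $y-x$. By Cramer's rule these can be taken in $\Lambda$ with $\|g^i\|_\infty\le D$. Then $x+\sum\lfloor\lambda_i\rfloor g^i$ lies between $x$ and $y$, and within $nD$ of $y$, in every coordinate. It is therefore nonnegative, a contradiction.

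Deleting a coordinate preserves the $D$-lattice property and does not raise the corank. Repeat until no deletion is possible, and let $T$ be the set of coordinates left. Maximizing $\sum y_j$ over the nonnegative real points of the projected system and applying L.P. duality gives $u$. So the projected coset is reduced.

Given a separating $\hat\Lambda\subseteq\mathbb Z^T$, let $\phi$ be the quotient map with kernel $A\{w\in\mathbb Z^n:w_T\in\hat\Lambda\}$. The group has order $[\mathbb Z^m:A\mathbb Z^n]\,k\le Dk$. Every $w\in X(\phi)$ has $uw_T>ux^0_T$, whereas every real solution of $Aw=b$ gives equality. ||

**Theorem 2.** *If $z^*>z_0$, there are a dual feasible basis and moduli for which Bell's supergroup improves the bound and has order at most $CD^m$.*

*Proof.* Consider the second case of Lemma 1. Choose a basis $B$ of the reduced coset adapted to all its coordinates. It is nonempty because $u\ne0$. Give one $i\in B$ the modulus 1 and the others the modulus $(n+1)U+1$.

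Suppose $w\ge0$, $uw\le ux^0$ and $w=x+v$, where $x\in S$ and $v\in\mathbb Z^B$ has entries divisible by the moduli. Comparison with a real solution in $[0,U]^n$ gives $\|v\|_\infty\le(n+1)U$, so only $v_i$ can be nonzero. Since $uv\le0$, we have $v_i\le0$ and $x\ge w\ge0$, which is impossible. So these moduli give a separating lattice.

Complete $B$ by a maximal independent set of the columns outside $T$, each with modulus 1. The resulting basis of $A$ has zero reduced costs. Its lattice $B\Delta\mathbb Z^m$ lies in the kernel constructed in Lemma 1 and has index at most $D(CD)^{m-1}$. ||

## 2. An Example

**Theorem 3.** *For every $m\ge3$ there is $\gamma_m>0$ with the following property. For every sufficiently large $D$ there is a program (1), with $2m+3$ variables, $z_0=0$ and $z^*=1$, such that $L(\phi)=0$ whenever $|G|<\gamma_mD^{m/2}$. Deleting one variable gives an infeasible program that no such group proves infeasible.*

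*Proof.* Let $k=m+1$. Cut corners from the square $[0,\frac12]^2$ to obtain a rational polygon with $k$ sides, keeping part of each of the four original sides. Write its inequalities as $g_jp+h_j\ge0$, and choose a rational point $p_i$ in the relative interior of side $i$.

After scaling, the vectors $g_j$ and the numbers $\sigma_{ij}=g_jp_i+h_j$ are integral, and
$$g_1=-g_3=(a,0),\qquad g_2=-g_4=(0,a)$$
for some $a>0$. Thus $\sigma_{ii}=0$, $\sigma_{ij}\ge1$ for $i\ne j$, and $\sigma_{ij}\le a/2$ for $j\le4$.

For an integer $r\ge2$ let $Y$ be the $k\times2$ matrix with rows $rg_j$, except that its first two rows are $(ra+1,0)$ and $(0,ra+1)$. Put
$$y^i=(r\sigma_{ij}-1)_{j\le k},\qquad x^i=(y^i,e_i)\in\mathbb Z^{2k}.$$
Let $\Lambda$ be generated by the vectors $x^i-x^1$ and $(Yz,0)$, $z\in\mathbb Z^2$. Its rank is $k+1$.

Every integer vector in the span of $\Lambda$ belongs to $\Lambda$. Indeed, its coefficients on the $x^i-x^1$ can be read from its last $k$ coordinates, and $z$ is then recovered by adding rows 1 and 3, and rows 2 and 4, of $Yz$. Hence $\Lambda$ is the kernel of a surjection $A:\mathbb Z^{2k}\to\mathbb Z^m$. Set $b=Ax^1$.

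Since $y^i-y^1=Y(p_i-p_1)+O(1)$, real column operations make all but two generators bounded independently of $r$. So the minors of $\Lambda$, and hence those of $A$, are $O(r^2)$. We may therefore take $r$ to be at least a constant times $\sqrt D$, the constant depending only on $m$.

In a nonnegative integer solution the last $k$ coordinates sum to 1, so it has the form $(y^i+Yz,e_i)$. The first four coordinates force $z=0$, and then coordinate $i$ equals $-1$. So there is no such solution. However, $(x^1+x^2)/2$ is a nonnegative real solution.

Give all variables cost 0, and append the negative of the first column with cost 1. The bound on the minors is unchanged and $z_0=0$. The point $x^1+e_1$, with the new variable equal to 1, shows that $z^*=1$.

Now let $|G|<r^m/k$. Consider the $r^k$ vectors $v\in\{0,\dots,r-1\}^k$, padded with zeros. Two of them have the same values of $\phi(Av)$ and $\sum v_j$. Their difference $v$ satisfies $\phi(Av)=0$ and $\|v\|_\infty\le r-1$, and has entries $v_i\ge1$ and $v_l\le-1$. Both $x^i+v$ and $x^l-v$ are then nonnegative. They lie in $X(\phi)$, they cost nothing, and their midpoint satisfies $Aw=b$. ||

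For $m=3$, taking the midpoints of the sides of the square gives the infeasible system
$$\begin{aligned}
4ry_1+(4r+1)y_3+r(t_2+2t_3+t_4)&=8r^2-6r-1,\\
4ry_2+(4r+1)y_4+r(t_1+t_3+2t_4)&=8r^2-6r-1,\\
t_1+t_2+t_3+t_4&=1,\qquad y,t\ge0\text{ integer}.
\end{aligned}$$
Every Gomory group has order $O(r^2)$, but a proof of infeasibility needs order at least $r^3/4$.

## 3. The Method

In the example, many integer points surround the feasible region at mutual distances of about $\sqrt D$. This section shows that on any substantially larger scale two half-spaces contain all such points.

Fix $0<\eta\le\frac12$ and a coset $S=x^0+\Lambda\subseteq\mathbb Z^n$ of a $D$-lattice. From now on the constants in $O$ and $\Omega$ depend on $n$ and $\eta$. Since $D$ is only an upper bound, it may be assumed large in terms of $n$ and $\eta$.

A *body* in a given space is a full-dimensional compact convex set symmetric about 0. For a body $K$ in $W$, let $N(K)$ be the number of linear functions on $W$ that are integral on $\Lambda$ and bounded by 1 on $K$. Shrinking $K$ cannot decrease $N(K)$, and
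$$N(K/t)\le(5t)^nN(K)\quad\text{for }t\ge1,\tag{3}$$
$$1\le N(K)\le CD\quad\text{if $K$ contains the unit ball of }W.\tag{4}$$
For (3), cover $t$ times the polar of $K$ by $(4t+1)^n$ translates of half the polar. For (4), the coordinate functions are dual lattice vectors of length at most 1 and span the dual space. So the Voronoi cells of the dual lattice have bounded diameter, and their volume is $1/\det\Lambda\ge1/(CD)$.

We use Khinchin's transference theorem [4, Ch. XI, Theorem VI] in the following form. *If $P$ is a body in $\mathbb R^n$ and $y+P$ misses a lattice of rank $n$, then there is a nonzero linear function $\psi$, integral on the lattice, such that the distance from $\psi(y)$ to $\mathbb Z$ is at least $C^{-1}\max_P\psi$.* It also applies to $\Lambda$, after adjoining sufficiently long vectors orthogonal to $W$.

In the next two lemmas a prime denotes restriction to the coordinates outside a set $I$.

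**Lemma 4.** *Let $K$ be a body in $W$, let $e\in K$ and $s\ge1$, and suppose $|z_j|\le s$ for all $z\in K$ and $j\in I$. Let $M$ be a body in the coordinates outside $I$, with $e'\in sM$. Suppose that no $q\in\Lambda$ has $q_I=0$ and $q'\in e'+M$. Then there is a linear function $f$ with $\max_Mf=1$ such that every body $K_1\subseteq K$ on which $|f(z')|\le\gamma$ satisfies*
$$N(K_1)\ge\frac{N(K)}{Cs^{n+1}\gamma}.$$

*Proof.* Apply the transference theorem to $y=(0,e')$ and $P=[-\frac12,\frac12]^I\times M$. Let $h=\max_M\psi'$ and $f=\psi'/h$. Then $0<h\le C$ and $1/C\le|f(e')|\le s$.

For integers $0\le k\le1/(h\gamma)$ define
$$\psi_k(z)=khf(z')+\sum_{j\in I}\{k\psi_j\}z_j,$$
where braces denote fractional parts. This differs from $k\psi$ by an integer vector, so it is integral on $\Lambda$. It is bounded by $1+ns$ on $K_1$.

The numbers $kh|f(e')|$ start at 0, rise in steps of at most $Cs$, and reach at least $1/(C\gamma)-Cs$. Also $\psi_k(e)$ is within $ns$ of $khf(e')$. So at least $1/(Cs\gamma)$ values of $k$ can be chosen with the $\psi_k(e)$ pairwise more than 2 apart. Adding these $\psi_k$ to the functions counted by $N(K)$ gives distinct functions bounded by $2+ns$ on $K_1$. Now use (3). ||

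Choose a sufficiently large constant $s_0$ and put $s_{k+1}=s_k^{4(n+2)/\eta}$. Given any $n$ numbers, one of the intervals $(s_k,s_{k+1})$, $0\le k\le n$, contains none of them. Call it a *gap* $(s,\Gamma)$. Then $\Gamma=O(1)$, and
$$\Gamma^{\eta/2}>2Cs^{n+2}\tag{5}$$
for each constant $C$ to which this is applied below.

**Lemma 5.** *There is $\varepsilon=O(D^{(1+\eta)/2})$, with $\varepsilon\ge1$, such that the following holds. For any $x^1,x^2,x^3\in S$, the smallest coordinate box containing them contains a point of $S$ within distance $\varepsilon$ of a convex combination $\sum\lambda_lx^l$ with every $\lambda_l\le\frac23$.*

*Proof.* On the plane $z_1+z_2+z_3=0$ let $F(z)=\sum z_lx^l\in W$. For an ellipse $E$ in this plane, centered at 0 and inside the disk of radius $1/100$, let $K(E)$ be the sum of $F(E)$ and the unit ball of $W$. Choose $E$ so that
$$N(K(E))\,(\operatorname{area}E)^{1/(1+\eta)}\tag{6}$$
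exceeds half its supremum. By (4), $\operatorname{area}E=\Omega(D^{-1-\eta})$.

Let $\omega_l=\max_Ez_l$. In coordinates that make $E$ a disk, two of the three functions $z_l$ have gradients at an angle of at most $120^\circ$. Number them 2 and 3. Their bisector gives $z\in E$ with $z_l\ge\omega_l/2$ for $l=2,3$. Put $\sigma=z_2+z_3$. Then $\sigma\le1/50$. Since $\operatorname{area}E\le C\omega_2\omega_3$, also $1/\sigma=O(D^{(1+\eta)/2})$.

Let $r_j$ be the maximum of coordinate $j$ on $F(E)$, and take a gap $(s,\Gamma)$ for these numbers. Set
$$I=\{j:r_j\le s\},\qquad e=F(z),\qquad M=\tfrac1{100}\bigl(F(E)+[-\Gamma,\Gamma]^n\bigr)'.$$

Suppose no $q\in\Lambda$ has $q_I=0$ and $q'\in e'+M$. Apply Lemma 4 with $2s$ in place of $s$. The resulting $f$ has $\|f\|_1\le100/\Gamma$ and is bounded by 100 on $F(E)'$. Compress $E$ by the factor $\Gamma$ toward the line on which $f(F(\cdot)')$ vanishes, obtaining an ellipse $E_1\subseteq E$. On $K(E_1)$ we may take $\gamma=200/\Gamma$. So (6) is multiplied by at least $\Gamma^{\eta/(1+\eta)}/(Cs^{n+1})$, which exceeds 2 by (5). This is a contradiction.

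Hence such a $q$ exists. For some $\tilde z\in E/100$ it satisfies $q=F(z+\tilde z)+O(1)$. For $j\notin I$ it also satisfies $|q_j-e_j|\le r_j/50$, because $r_j\ge\Gamma$. Put
$$t=\lfloor1/(2\sigma)\rfloor,\qquad x=x^1+tq,\qquad\lambda=(1,0,0)+t(z+\tilde z).$$
Since $|\tilde z_l|\le z_l/50$ for $l=2,3$, the weights $\lambda_2,\lambda_3$ are positive, and their sum lies between $0.47$ and $0.51$. Also $x=\sum\lambda_lx^l+O(t)$.

It remains to show that $x$ lies in the box. For $j\in I$ we have $x_j=x^1_j$. For $j\notin I$ let $\xi_l=x^l_j-\min_ix^i_j$ and $\nu=(1,0,0)+tz$. Since $\nu_1\ge\frac12$,
$$tr_j\le2\sum_{l=2,3}\nu_l(\xi_l+\xi_1)\le2\sum_l\nu_l\xi_l .$$
Therefore $x_j-\min_ix^i_j\ge\sum\nu_l\xi_l-tr_j/50\ge0$. The upper bound is symmetric. ||

The triples excluded in the next proof are an approximate form of the hiding sets of Kaibel and Weltge [10]. Put $\mu=D^{1/2+\eta}$.

**Lemma 6.** *Let $X$ consist of the points of $S$ in a coordinate box contained in $[-2D^3,2D^3]^n$. Let $H$ be a nonempty set of coordinates, and suppose that every $x\in X$ has a negative coordinate in $H$. Then there are probability vectors $\pi^1,\pi^2$ supported on $H$ such that*
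$$\min(\pi^1x,\pi^2x)\le\mu\quad\text{for all }x\in X.$$

*Proof.* For a compact convex set $\Pi$ of vectors of length at most 2, let $g(y)=\min_{\pi\in\Pi}\pi y$. This function is concave and has Lipschitz constant 2. Say that $\Pi$ has *level* $\alpha$ if $g\le\alpha$ on $X$.

i) Suppose $\Pi$ has level $\alpha$, and each side of a triangle with vertices in $X$ has a marked point where $g\ge\alpha+\ell$. We show that $\ell=O(\varepsilon\log D)$.

Assume $\ell\ge100\varepsilon$. The shortest altitude meets the segment joining the marked points on the two sides at its vertex, so its length is at least $\ell/2\ge50\varepsilon$. The same argument excludes a degenerate triangle. In particular the area is at least 1.

Lemma 5 gives $x\in X$ within $\varepsilon$ of a point $y$ of the triangle whose weights are at most $\frac23$. Since $g(y)\le\alpha+2\varepsilon$, the point $y$ is outside the convex hull of the marked points. It therefore lies in one of the three corner triangles, say the one at $x^1$. The segments from $y$ to $x^2$ and to $x^3$ both meet that convex hull.

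Replacing $x^1$ by $x$ thus gives a triangle of the same kind, with $\ell-2\varepsilon$ in place of $\ell$. Its area is at most $\frac23+\frac1{50}<0.7$ times the old area. The initial area is $O(D^6)$, so this can be repeated only $O(\log D)$ times, which proves the assertion.

ii) A compact convex set of dimension $k$, where $2\le k\le n$, has three pairwise disjoint closed caps, each cut off by a hyperplane and holding at least $1/C$ of its $k$-dimensional volume. Indeed, thin caps at three exposed points are disjoint and have positive volume, and this persists under small perturbations. Uniformity follows because such sets form a compact family after affine normalization.

Suppose $\Pi$ has level $\alpha$ and dimension at least 2, and let $\Pi_i$ be the closure of $\Pi$ with cap $i$ removed. If no $\Pi_i$ has level $\alpha+\ell$, there are $x^i\in X$ with $\pi x^i>\alpha+\ell$ throughout $\Pi_i$. Any two of the $\Pi_i$ cover $\Pi$. By the minimax theorem, each segment $[x^i,x^l]$ then contains a point where $g>\alpha+\ell$. So, by i), some cap can be removed while raising the level by only $O(\varepsilon\log D)$.

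iii) Start with the simplex of probability vectors on $H$, which has level 0. After $O(\log D)$ removals the volume is so small that the set has width at most $D^{-3}$ within its affine hull. Project in that direction onto a hyperplane meeting the set. This lowers the dimension and raises the level by $O(1)$.

Repeat until a segment or a point remains. Its level is $O(\varepsilon\log^2D)=o(\mu)$. Take $\pi^1,\pi^2$ to be the points of the simplex nearest its endpoints, which changes the level by a further $O(1)$. ||

## 4. Construction of the Group

Let $S$ now be reduced, of corank at most $m$. Put
$$\kappa=D^\eta,\qquad\theta=\mu\kappa^2,\qquad R=\theta\kappa=D^{1/2+4\eta},\qquad\delta=\lfloor(n+1)^2R\rfloor+1 .$$
The lattice $\hat\Lambda$ will be defined by a list of conditions. A point of $x^0+\hat\Lambda$ in $[0,U]^n$ is called a *candidate*. The aim is to leave no candidates.

Suppose one of the conditions is $\hat\Lambda\subseteq\Lambda+\delta\mathbb Z^B$ for a basis $B$. Every candidate then has a unique representation
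$$w=x+v,\qquad x\in S,\quad v\in\delta\mathbb Z^B.\tag{7}$$
Comparison with a real solution in $[0,U]^n$ shows that $x$ and $v$ are $O(D^2)$.

Let $\pi$ be a real vector of length at most 1, and let $\tilde\pi$ be an integer vector nearest to $D^3\pi$. The congruence $\tilde\pi v\equiv0\pmod{D^6}$ forces $\tilde\pi v=0$, and hence $|\pi v|\le\frac12$, for every candidate. Imposing it is called *fixing* $\pi$. This keeps $\Lambda$ inside $\hat\Lambda$ and multiplies the index by at most $D^6$.

The conditions are attached to a binary tree of boxes with root $[0,U]^n$. The tree depends only on $S$ and the parameters above. At a node $[0,\beta]$ proceed as follows.

**Step 1.** Let $Q$ be the set of points of $[0,\beta]$ within distance 1 of $x^0+W$. If $Q$ is empty, put $P=[0,\beta]$ and choose any basis $B$. Otherwise put
$$\rho_j=1+\max_{y\in Q}y_j,\qquad P=\Bigl\{w\in[0,\beta]:\sum_jw_j/\rho_j\ge n\Bigr\},\qquad J=\{j:\rho_j\le R\},$$
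and choose $B$ adapted to $J$. Impose $\hat\Lambda\subseteq\Lambda+\delta\mathbb Z^B$.

The compact convex set $P$ misses $Q$. If $P$ is nonempty, there is therefore a unit vector $\pi^0\perp W$ with $\pi^0(w-x^0)>1$ on $P$. Fix $\pi^0$. Since $\pi^0(w-x^0)=\pi^0v$, no candidate lies in $P$. If $Q$ is empty, the node is a leaf and contains no candidate. Otherwise its candidates satisfy $w\le n\rho$.

**Step 2.** There is $y\in x^0+W$ with $|y_j|\le R$ on $J$. For a candidate in the node, $|x_j-y_j|=|w_j-y_j|\le(n+1)R$ on $J\setminus B$. Since $B$ is adapted, $|v_j|\le(n+1)^2R<\delta$ on $J$. Hence $v_J=0$ and $x_J=w_J\ge0$.

If $J$ contains every coordinate there is no candidate, and the node is a leaf. Otherwise apply Lemma 6 with $H$ the complement of $J$ and
$$X=\{x\in S:\ x_J\ge0,\ \|x\|_\infty\le2D^3\}.$$
Fix $\pi^1$ and $\pi^2$. Let $\mathcal F$ consist of these two vectors and the unit vectors $e_j$, $j\in J$. For every candidate in the node, the point $x$ of (7) has $|gx-gw|\le1$ for all $g\in\mathcal F$. It therefore belongs to
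$$X_0=\{x\in X:\ \|x\|_\infty\le D^3,\ gx\ge-1\text{ for all }g\in\mathcal F\}.$$

**Step 3.** Give each $x\in X_0$ a *label* $\ell=(\ell_g)_{g\in\mathcal F}$, where $\ell_g$ is the least of $\theta,\theta\kappa,\theta\kappa^2,\dots$ that is at least $gx$. Only $O(1)$ labels occur. Choose one point for each.

While three labeled points remain, apply Lemma 5 to them. Two of the three have weight at least $\frac16$. Replace those two by the new point, and give it the coordinatewise maximum of their labels. By induction, after $k$ replacements every remaining point lies in $X$, has $\|x\|_\infty\le D^3$, and satisfies
$$gx\ge-1-k\varepsilon\ \text{ for all }g\in\mathcal F,\qquad gx\ge7^{-k}\ell_g/\kappa\ \text{ if }\ell_g>\theta.\tag{8}$$
The induction uses $\ell_g/\kappa\ge\theta$, $k=O(1)$ and $\varepsilon=o(\theta)$.

At most two labels survive, and every original label is dominated by one of them. For each survivor create a child $[0,\beta']$, where
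$$\beta'_j=\min\Bigl(\beta_j,\ n\rho_j,\ \min_{g\in\mathcal F,\ g_j>0}2\ell_g/g_j\Bigr).\tag{9}$$
For every candidate $w$ in the node, some survivor has $gw\le\ell_g+1$ for all $g$. Since $w\ge0$, the candidate lies in that child. In particular, no leaf contains a candidate.

It remains to bound the tree. Write $K(r)=\{z\in W:|z_j|\le r_j\text{ for all }j\}$. The *weight* of a node with $Q\ne\emptyset$ is $N(K(\mathbf 1+\rho/\theta))$. By (4) it lies between 1 and $CD$.

**Lemma 7.** *If the set $Q$ of a child is nonempty, its weight is $\Omega(\kappa^{1/2})$ times the weight of its parent.*

*Proof.* Unmarked symbols refer to the parent. Let $x$ and $\ell$ be the point and label defining the child, and put $p=\mathbf 1+\beta'/\theta$. By (9),
$$gp\le3n\ell_g/\theta\quad\text{for all }g\in\mathcal F.\tag{10}$$
For $1/\kappa\le\tau\le1$ let $K_\tau=K(p+\tau\rho/\theta)$. By (3), $N(K_1)$ is at least $1/C$ times the parent's weight, and the child's weight is at least $N(K_\tau)/C$ for every $\tau$. Choose $\tau$ so that $N(K_\tau)\tau^{1/2}$ exceeds half its supremum. It suffices to prove that $\tau\kappa=O(1)$.

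Put $a=\tau\rho/\theta$ and take a gap $(s,\Gamma)$ for the ratios $a_j/p_j$. Call $j$ *long* if $a_j\ge\Gamma p_j$, and *short* if $a_j\le sp_j$. Suppose, for a contradiction, that $\tau\kappa\ge20n^2\Gamma$.

Averaging the coordinate maximizers of $Q$ gives $\bar y\in Q$ with $\bar y_j\ge(\rho_j-1)/n$. Subtract a point of the child's set $Q$. The difference is within distance 2 of $W$. Project it onto $W$ and multiply by $\tau/\theta$. The resulting vector $e$ satisfies
$$a_j/n-p_j\le e_j\le a_j+p_j,$$
so $e\in K_\tau$.

Let $I$ consist of the short $j\in J$ whose unit vector has label $\theta$. For these $p_j\le3$, so these coordinates are bounded by $6s$ on $K_\tau$. In the other coordinates let $M$ be the box with half-width $a_j/(4n)$ for long $j$ and $\Gamma p_j$ for short $j$. On restriction to those coordinates, $e$ lies in $8nM$ and $K_{\tau/\Gamma}$ lies in $(2s/\Gamma)M$.

If the vector $q$ described in Lemma 4 did not exist, that lemma would give
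$$N(K_{\tau/\Gamma})\ge\Gamma N(K_\tau)/(Cs^{n+2}).$$
Since $\tau/\Gamma\ge1/\kappa$, this contradicts the choice of $\tau$, by (5). So there is $q\in\Lambda$ with $q_I=0$, with $a_j/(2n)\le q_j\le3a_j$ for long $j$, and with $|q_j|\le2\Gamma p_j$ for short $j$. In every case $q_j\ge a_j/(2n)-3\Gamma p_j$. By (10),
$$gq\ge ga/(2n)-9n\Gamma\ell_g/\theta\quad\text{for all }g\in\mathcal F.\tag{11}$$

Consider $\hat x=x+\lceil2\mu\rceil q\in S$. It is within $O(D)$ of $x$, so $\|\hat x\|_\infty\le2D^3$. There are three cases for $g\in\mathcal F$.

i) $\ell_g>\theta$. By (8) and (11), $g\hat x\ge\Omega(\ell_g/\kappa)-O(\ell_g/\kappa^2)>\mu$.

ii) $\ell_g=\theta$ and $g$ is the unit vector of some $j\in J$. Then $j$ is long or lies in $I$, so $\hat x_j\ge x_j\ge0$.

iii) $\ell_g=\theta$ and $g$ is $\pi^1$ or $\pi^2$. Since $\rho_j>R$ on the support of $g$, we have $ga\ge\tau\kappa$. Then (11) gives $gq\ge1$, and $g\hat x\ge2\mu-O(\varepsilon)>\mu$.

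Thus $\hat x\in X$, while both $\pi^1\hat x$ and $\pi^2\hat x$ exceed $\mu$. This contradicts Lemma 6. ||

**Theorem 8.** *Let $0<\eta\le\frac12$. If $z^*>z_0$, some finite abelian group of order at most*
$$C(n,\eta)\,D^{(1/2+4\eta)m+2^{3/\eta+7}}$$
*improves the bound, where $C(n,\eta)$ depends only on $n$ and $\eta$. If (1) is infeasible, a group of at most this order gives $L(\phi)=+\infty$.*

*Proof.* By Lemma 1 it suffices to separate a reduced coset. For large $D$, Lemma 7 multiplies the weight by at least $D^{0.4\eta}$ in each generation, and weights are at most $D^{1.2}$. So the tree has depth at most $3/\eta+1$, and its number of nodes is $\nu\le2^{3/\eta+2}$. Every candidate would pass down to a leaf, so there are none, and $\hat\Lambda$ separates.

Let $\Lambda_0$ be the intersection of the lattices $\Lambda+\mathbb Z^B$ over all nodes. Its index is at most $D^\nu$. The lattice $\Lambda+\delta\Lambda_0$ lies in every $\Lambda+\delta\mathbb Z^B$. Its index in $\Lambda_0$ is at most $\delta^mD$, since $\Lambda_0/\Lambda$ has rank at most $m$ and torsion of order at most $D$. The factor $\delta^m$ is thus paid only once for the whole tree.

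At most $3\nu$ vectors were fixed, so
$$[\mathbb Z^n:\hat\Lambda]\le\delta^mD^{19\nu+1}.$$
Lemma 1 costs one more factor $D$, and $19\nu+2\le2^{3/\eta+7}$. For the last assertion, apply the result with $c=0$. ||

If a supergroup of a prescribed Gomory group is wanted, intersecting the two kernels costs at most one further factor $D$.

**Corollary 8.1.** *Let $E(m)$ be the infimum of the exponents $E$ with the following property: for each fixed $n$, every program (1) with $m$ equations and $z^*>z_0$ has an improving group of order $O(D^E)$. Then, for $m\ge3$,*
$$\frac m2\le E(m)\le\min\Bigl(m,\ \frac m2+O\bigl(\tfrac m{\log m}\bigr)\Bigr),$$
*with an absolute constant in the last term. The same bounds hold for proofs of infeasibility.*

*Proof.* Combine Theorems 2, 3 and 8, taking $\eta=6/\log_2m$ for large $m$. ||

## 5. Summary

For a fixed number of variables, Bell's supergroups improve the L.P. bound at order $O(D^m)$ whenever there is a gap. General finite abelian groups reduce the exponent to $(\frac12+o(1))m$. For $m\ge3$, no choice of basis, moduli or group brings it below $m/2$, even if only the slightest improvement is wanted.

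The upper bounds concern a first improvement or a proof of infeasibility. They do not assert that the whole gap of a feasible program is closed. Theorem 8 is an existence result whose constant grows rapidly with $n$, and it is stronger than Theorem 2 only for very large $m$. It remains open whether $E(m)=m/2+O(1)$, and whether Bell's diagonal moduli, on a well chosen basis, attain the same leading exponent.
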